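# The Value of Concealing Targeting Information: Tight Logarithmic Bounds for Two Models of Correlated Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher that observes an impression's audience segment can disclose it and run an ordinary auction, or conceal it and sell bundles of segments. When valuations are independent across the $T$ segments, concealment is known to raise optimal revenue by at most a factor $O(\log T)$. When they are arbitrarily correlated, the gain can be infinite. Strongly correlated models such as the multivariate lognormal fall between these results.

We determine the worst-case order of the gain in two families that allow arbitrarily strong dependence and heavy tails. In the first, log-valuations are jointly log-concave. In the second, valuations have any Gaussian copula and regular marginals. For position auctions with any number of slots and mutually independent advertisers, the optimal full-disclosure auction earns an $\Omega(1/\log T)$ fraction of the revenue of the optimal Bayesian mechanism. In the first family, the worst-case gain lies between $(1-o(1))\ln T$ and $(2+o(1))\ln T$. In both, full disclosure with $O(\varepsilon^{-3}\log T)$ independent copies of each advertiser earns a $1-\varepsilon$ fraction of the original optimal revenue.

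Some restriction on shape is needed. With two segments, one base value and one independent bid modifier, optimal revenue can be infinite while every scalar-bid disclosure mechanism earns a bounded amount.

**Keywords:** Ad Auctions, Targeting, Bundling, Correlated Valuations, Market Thickness, Log-Concavity, Mechanism Design

## 1 Introduction

Search and display impressions are sold in auctions in which the publisher often knows more about the consumer than advertisers do. Usually the publisher reveals the consumer's segment and collects one bid from each advertiser. This improves matching, but it can leave few competitors for any given impression (Levin and Milgrom 2010).

Tunuguntla, Mela, and Pratt (2026), henceforth TMP, propose concealing the segment and collecting a bid for every segment. The publisher can then price bundles of segments, which they call information bundling. In their retail media application, it earns 42% more than the optimal full-disclosure auction.

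This paper asks how large that gain can be, and how much extra competition would replace it.

The difficulty is correlation. As TMP note, advertisers express their valuations through a base bid and modifiers for attributes such as device and demographics. A few parameters then drive many segments, so valuations are strongly dependent. A full-disclosure auction reveals only one coordinate of a valuation vector, and TMP estimate one marginal distribution per segment. A useful bound should therefore hold whatever the strength of the correlation.

Existing theory does not provide such a bound. For independent segments the gain is $O(\log T)$ (Li and Yao 2013; Babaioff et al. 2020). For arbitrary joint distributions it can be infinite with two segments (Hart and Nisan 2019). The positive results in between rely on weak dependence, sums of independent factors, added noise, or limited dispersion.

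We consider two standard ways of modeling strong dependence. The first takes log-valuations to be jointly log-concave. It includes every multivariate lognormal prior and the usual parametric models of multiplicative modifiers. The second joins regular marginals with an arbitrary Gaussian copula. Both allow singular covariance matrices and infinite means. Advertisers are independent of one another throughout.

We obtain four results. First, with jointly log-concave log-valuations, no Bayesian incentive compatible and individually rational mechanism earns more than $(2+o(1))\ln T$ times the optimal full-disclosure revenue. Independent segments already produce a gain of $(1-o(1))\ln T$, so correlation can asymptotically at most double the worst case. Second, an $O(\log T)$ bound holds for Gaussian copulas with regular marginals, uniformly over correlation matrices. Third, in both families, an $O(\varepsilon^{-3}\log T)$-fold thicker market lets full disclosure recover a $1-\varepsilon$ fraction of the original optimum. Finally, independence of the base value and modifiers is not enough on its own: the gain can then be infinite.

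Section 2 reviews earlier work and Section 3 gives the intuition. Section 4 sets up the model and reduces it to a single-advertiser problem. Section 5 states the results, and Section 6 concludes. All proofs are in the Web Appendix.

## 2 Background and Related Literature

### 2.1 Targeting Information and Market Thickness

Daskalakis, Papadimitriou, and Tzamos (2016) show that selling one impression of privately known type is equivalent to selling several items to additive bidders. Full disclosure corresponds to selling the items separately. With one slot, our theorems are therefore also theorems about multi-item auctions.

Following Bulow and Klemperer (1996), several papers ask how many extra bidders let a simple auction match the optimal multi-item auction (Eden et al. 2017; Feldman, Friedler, and Rubinstein 2018; Beyhaghi and Weinberg 2019; Huang 2026). They assume independent items. We give an approximate result of this kind for correlated items.

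### 2.2 Mixed-Bundle Pricing with Correlated Values

For independent items, Hart and Nisan (2017) show that separate sales can lose a factor $\Omega(\log T)$. Li and Yao (2013) prove the matching upper bound, and Babaioff et al. (2020) extend it to many bidders. With correlation the loss can be unbounded (Briest et al. 2015; Hart and Nisan 2019).

TMP's appendix states an $O(\log T)$ guarantee under arbitrary correlation, citing Chawla, Teng, and Tzamos (2019). The cited theorem concerns buy-many menus, and the examples just mentioned rule it out for unrestricted menus. We identify two families in which a guarantee of this order does hold.

The closest positive results are of four kinds.

- **Additive factors.** Chawla, Malec, and Sivan (2015), Babaioff et al. (2020), and Bateni et al. (2015) study valuations that are sums of independent components.
- **Weak dependence.** Cai and Oikonomou (2021) study Markov random fields of maximum weighted degree $\Delta$. Livanos, Patton, and Singla (2024) show that separate sales to one buyer lose $O(\log T+\Delta)$. For a Gaussian copula with any nonzero correlation, $\Delta$ is infinite.
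- **Added noise.** Psomas, Schvartzman, and Weinberg (2019) obtain bounds exponential in $T$.
- **Limited dispersion.** Giannakopoulos, Poças, and Tsigonias-Dimitriadis (2019) allow any correlation, with bounds that grow with the coefficient of variation.

Within our two families, the bounds depend only on $T$.

### 2.3 Reduction to One Dimension

Armstrong (1996) analyzes multidimensional screening along rays, and Haghpanah and Hartline (2021) use more general paths. We use straight lines in log-valuation space, with a different family of lines for each segment.

The lines come from the localization method of convex geometry (Lovász and Simonovits 1993; Fradelizi and Guédon 2004). We adapt it to preserve a monopoly price, an idea related to the market segmentations of Bergemann, Brooks, and Morris (2015).

## 3 Numerical Example and Intuition

### 3.1 How Correlation Creates Revenue

Consider one advertiser and two segments, with valuations already weighted by segment probabilities. The valuation vector is $(1,0)$, $(0,10)$, or $(100,100)$, with probabilities $0.9$, $0.09$, and $0.01$. Full disclosure earns 2, and so does pure bundling.

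Now offer the first segment for 1, the second for 10, and both for 101. With ties resolved in the publisher's favor, revenue is $0.9+0.9+1.01=2.81$.

Each higher type wants a different mix of segments from the lower types, so the cheaper options do not satisfy it. With lotteries, this can be repeated indefinitely if the ratio of the two valuations keeps moving back and forth as their scale grows.

### 3.2 Why Straight Lines Help

Along a straight line in log-valuation space, every ratio $v_s/v_t$ is monotone. The mix cannot move back and forth. While segment $t$ holds at least about a $1/T$ share of total value, the mix can travel a total distance of only $O(\log T)$. This limits how often the publisher can charge anew.

### 3.3 Splitting the Market

Suppose valuations are jointly lognormal, and regress each log-valuation on $\ln v_t$. Conditional on the residuals, types lie on a line, and $v_t$ has the same distribution on every line. The bounds for individual lines can then be averaged without loss.

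General log-concave priors have no such independent residuals. We show that it suffices to keep the monopoly price of segment $t$ the same on every line.

## 4 Problem Setup

### 4.1 Model

We use TMP's environment. Segment $t\in[T]$, where $T\ge2$, occurs with probability $p_t>0$ and is observed only by the publisher. There are $S$ slots with effects $1=\alpha_1\ge\dots\ge\alpha_S>0$. Put $\alpha_{S+1}=0$ and $\Delta_k=\alpha_k-\alpha_{k+1}$.

Advertiser $a\in[A]$ has click-through rate $\alpha_k\beta_t\gamma_a$ in slot $k$. Let $v_{at}>0$ be its per-click valuation multiplied by $p_t\beta_t\gamma_a$. If it receives slot $k$ in segment $t$ with probability $x_{akt}$, its utility is $\sum_{t,k}\alpha_kv_{at}x_{akt}$ minus its expected payment. In each segment, a slot goes to at most one advertiser and an advertiser receives at most one slot.

The vectors $v_a$ are private and independent across advertisers. Their priors may differ.

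### 4.2 Revenue Benchmarks

All mechanisms are Bayesian incentive compatible (BIC) and interim individually rational (BIR). Each benchmark is a supremum of expected revenue.

- $\mathrm{Rev}^{\rm OPT}$ ranges over all feasible mechanisms.
- $\mathrm{Rev}^{\rm SB}$ ranges over scalar-bid disclosure mechanisms. The publisher sends a public, possibly random, signal, and the auction depends on the segment only through that signal.
- $\mathrm{Rev}^{\rm FD}$ uses full disclosure, followed by the optimal position auction for the realized segment.
- $\mathrm{Rev}^{\rm FD}_m$ is $\mathrm{Rev}^{\rm FD}$ with each advertiser replaced by $m$ independent copies and the slots unchanged.

The last two depend only on the marginal distributions.

### 4.3 Two Families of Priors

A distribution is *log-concave* if it is a point mass or has a log-concave density on some affine subspace.

**Family LC.** The vector $(\ln v_1,\dots,\ln v_T)$ has a log-concave distribution.

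This includes all multivariate lognormal priors. It also includes the modifier model $v_t=\theta\prod_j\mu_{j,t_j}$, where $t_j$ is the level of attribute $j$ and the factors are independent lognormal, Pareto, gamma, Weibull, or uniform variables.

**Family GC.** We have $v_t=V_t(1-\Phi(X_t))$, where $\Phi$ is the standard normal distribution function and $X$ is centered Gaussian with unit variances and any correlation matrix. Each inverse demand curve $V_t:(0,1)\to(0,\infty)$ is nonincreasing and locally Lipschitz. Each revenue curve $qV_t(q)$ is single-peaked: it weakly rises and then weakly falls, and either part may be empty.

This includes all regular marginals, that is, those with concave revenue curves. Both families are unchanged by the rescaling in Section 4.1.

### 4.4 The Single-Advertiser Problem

Competition can be represented by thresholds $c_{t1}\ge\dots\ge c_{tS}>0$. For one advertiser, define

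$$z_{tk}=\Delta_k(v_t-c_{tk})^+,\qquad r_t(c)=\sup_{y\ge c}\,y\Pr(v_t\ge y),\qquad \mathcal R=\sum_{t,k}\Delta_k\,r_t(c_{tk}).$$

Let $\mathrm{Rev}(z)$ be the optimal revenue from one additive buyer who values good $(t,k)$ at $z_{tk}$, with lotteries allowed. Call the prior *$K$-bounded* if $\mathrm{Rev}(z)\le K\mathcal R$ for all slot effects and all such thresholds.

**Proposition 1.** *If every advertiser's prior is $K$-bounded, then for every integer $m\ge1$,*

$$\mathrm{Rev}^{\rm OPT}\le\big(1+(K/m)^{1/3}\big)^3\,\mathrm{Rev}^{\rm FD}_m .$$

*Proof.* See Web Appendix A. ∎

The reduction is in the spirit of Yao (2015) and uses standard tools. The main work is to prove boundedness under correlation.

## 5 Theoretical Analysis

### 5.1 Log-Concave Log-Valuations

**Theorem 2.** *Every prior in LC is $K_T$-bounded, where*

$$K_T=\inf_{\Lambda>T}\frac{15+2\ln\Lambda}{1-T/\Lambda}.$$

*In particular, $K_T\le33+4\ln T$, and $K_T=(2+o(1))\ln T$ as $T\to\infty$.*

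*Proof.* See Web Appendix B. ∎

The proof divides each type's payment among the segments, roughly in proportion to value, and discounts segments with very small shares. It then bounds the amount charged to segment $t$ along any straight line. Localization carries this bound to the whole prior with no loss in the constant.

### 5.2 Gaussian Copulas

**Theorem 3.** *There is an absolute constant $C$ such that every prior in GC is $(C\ln T)$-bounded.*

*Proof.* See Web Appendix C. ∎

Here ratios of valuations need not be monotone along the relevant paths, so we bound their movement on average. Far in the tail, segments that are not perfectly correlated separate from one another. The total cost of these separations is $O(\log T)$, however many scales of correlation are present.

### 5.3 Information Bundling versus Market Thickness

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose advertisers are independent and each prior is in LC or GC. Then, for any numbers of advertisers and slots and every integer $m\ge1$,*

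$$\mathrm{Rev}^{\rm OPT}\le\left(1+\Big(\frac{C\ln T}{m}\Big)^{1/3}\right)^{3}\mathrm{Rev}^{\rm FD}_m .$$

*Consequently:*

1. $\mathrm{Rev}^{\rm OPT}\le O(\log T)\,\mathrm{Rev}^{\rm FD}$.
2. *If $0<\varepsilon<1$ and $m\ge27C\varepsilon^{-3}\ln T$, then $\mathrm{Rev}^{\rm FD}_m\ge(1-\varepsilon)\mathrm{Rev}^{\rm OPT}$.*

*If every prior is in LC, then $K_T$ can replace $C\ln T$, and $\mathrm{Rev}^{\rm OPT}\le(2+o(1))\ln T\cdot\mathrm{Rev}^{\rm FD}$.*

*Proof.* Combine Proposition 1 with Theorems 2 and 3. For part 2, use $(1+\varepsilon/3)^{-3}\ge1-\varepsilon$. ∎

Suppose segments are defined by $d$ attributes with boundedly many levels. The number of segments grows exponentially in $d$, but in these families the gain from concealment grows at most linearly. The auction that attains the guarantee needs no estimate of the correlations.

### 5.4 Tightness

**Proposition 5.** *Take one slot, equally likely segments, and independent per-impression valuations with $\Pr(v\ge y)=1/y$ for $y\ge1$. These priors lie in both families. As $T\to\infty$:*

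1. *With one advertiser, $\mathrm{Rev}^{\rm OPT}\ge(1-o(1))\ln T$ and $\mathrm{Rev}^{\rm FD}_m\le m$.*
2. *With $\lceil4\ln T\rceil$ advertisers, $\mathrm{Rev}^{\rm OPT}\ge\Omega(\log T)\,\mathrm{Rev}^{\rm SB}$.*

*Proof.* See Web Appendix D. ∎

Thus the dependence on $T$ in Theorem 4 is optimal, and optimizing the disclosure policy does not remove the logarithm. Part 1 is the example of Hart and Nisan (2017). Part 2 adapts a separation of Babaioff et al. (2020) to our families.

### 5.5 Independent Modifiers Are Not Enough

An independent *additive* base value leaves simple pricing approximately optimal (Babaioff et al. 2020). A multiplicative one does not.

**Theorem 6.** *Let $\theta$ and $\mu$ be independent, each equal to $M_i=2^{2^i}$ with probability proportional to $1/M_i$, for $i\ge1$. Suppose there is one slot, and one advertiser values two equally likely segments at $\theta$ and $\theta\mu$ per impression. Then $\mathrm{Rev}^{\rm SB}\le64$ and $\mathrm{Rev}^{\rm OPT}=\infty$.*

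*Proof.* See Web Appendix D. ∎

The proof uses the method of Briest et al. (2015) and Hart and Nisan (2019), in which each option targets a much higher type than the last. Their constructions choose the scale and direction of each type together. Here the base value and the direction must be independent.

## 6 Discussion & Conclusion

In two standard families of correlated priors, the worst-case value of concealing targeting information has the same order as under independence. A logarithmic thickening of the market replaces almost all of it.

The results extend to latent-class models. A mixture of $n$ priors that are $K$-bounded is $nK$-bounded. Indeed, revealing the class can only help the publisher, and each class's probability times its value of $\mathcal R$ is at most the mixture's value of $\mathcal R$.

Several limitations remain. The constants are too large to assess an estimate such as TMP's 42% at $T=72$. We have not closed the factor of two in LC or optimized the constant in GC. We also assume that advertisers are independent and have no budgets. Finally, we leave open whether a simple mechanism, such as entry fees for groups of segments, earns a constant fraction of optimal revenue in these families.

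## References

Armstrong, M. (1996), "Multiproduct Nonlinear Pricing," *Econometrica*, 64.

Babaioff, M., N. Immorlica, B. Lucier, and S. M. Weinberg (2020), "A Simple and Approximately Optimal Mechanism for an Additive Buyer," *Journal of the ACM*, 67.

Bateni, M., S. Dehghani, M. Hajiaghayi, and S. Seddighin (2015), "Revenue Maximization for Selling Multiple Correlated Items," *ESA*.

Bergemann, D., B. Brooks, and S. Morris (2015), "The Limits of Price Discrimination," *American Economic Review*, 105.

Beyhaghi, H. and S. M. Weinberg (2019), "Optimal (and Benchmark-Optimal) Competition Complexity for Additive Buyers over Independent Items," *STOC*.

Borell, C. (1974), "Convex Measures on Locally Convex Spaces," *Arkiv för Matematik*, 12.

Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015), "Pricing Lotteries," *Journal of Economic Theory*, 156.

Bulow, J. and P. Klemperer (1996), "Auctions versus Negotiations," *American Economic Review*, 86.

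Cai, Y. and A. Oikonomou (2021), "On Simple Mechanisms for Dependent Items," arXiv:2106.10814.

Chawla, S., D. Malec, and B. Sivan (2015), "The Power of Randomness in Bayesian Optimal Mechanism Design," *Games and Economic Behavior*, 91.

Chawla, S., Y. Teng, and C. Tzamos (2019), "Buy-Many Mechanisms Are Not Much Better than Item Pricing," *EC*.

Daskalakis, C., C. Papadimitriou, and C. Tzamos (2016), "Does Information Revelation Improve Revenue?" *EC*.

Eden, A., M. Feldman, O. Friedler, I. Talgam-Cohen, and S. M. Weinberg (2017), "The Competition Complexity of Auctions," *EC*.

Fakcharoenphol, J., S. Rao, and K. Talwar (2004), "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," *Journal of Computer and System Sciences*, 69.

Feldman, M., O. Friedler, and A. Rubinstein (2018), "99% Revenue via Enhanced Competition," *EC*.

Fradelizi, M. and O. Guédon (2004), "The Extreme Points of Subsets of s-Concave Probabilities and a Geometric Localization Theorem," *Discrete & Computational Geometry*, 31.

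Giannakopoulos, Y., D. Poças, and A. Tsigonias-Dimitriadis (2019), "Robust Revenue Maximization under Minimal Statistical Information," arXiv:1907.04220.

Haghpanah, N. and J. Hartline (2021), "When Is Pure Bundling Optimal?" *Review of Economic Studies*, 88.

Hart, S. and N. Nisan (2017), "Approximate Revenue Maximization with Multiple Items," *Journal of Economic Theory*, 172.

Hart, S. and N. Nisan (2019), "Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity," *Journal of Economic Theory*, 183.

Huang, Y. (2026), "A Bulow-Klemperer Theorem for Bundling and Improved Approximation Bounds for Simple Auctions," arXiv:2610.24973.

Levin, J. and P. Milgrom (2010), "Online Advertising: Heterogeneity and Conflation in Market Design," *American Economic Review*, 100.

Li, X. and A. C.-C. Yao (2013), "On Revenue Maximization for Selling Multiple Independently Distributed Items," *PNAS*, 110.

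Livanos, V., K. Patton, and S. Singla (2024), "Improved Mechanisms and Prophet Inequalities for Graphical Dependencies," arXiv:2406.05077.

Lovász, L. and M. Simonovits (1993), "Random Walks in a Convex Body and an Improved Volume Algorithm," *Random Structures & Algorithms*, 4.

Myerson, R. (1981), "Optimal Auction Design," *Mathematics of Operations Research*, 6.

Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34.

Psomas, A., A. Schvartzman, and S. M. Weinberg (2019), "Smoothed Analysis of Multi-Item Auctions with Correlated Values," *EC*.

Rubinstein, A. and S. M. Weinberg (2018), "Simple Mechanisms for a Subadditive Buyer and Applications to Revenue Monotonicity," *ACM Transactions on Economics and Computation*, 6.

Sampford, M. R. (1953), "Some Inequalities on Mill's Ratio and Related Functions," *Annals of Mathematical Statistics*, 24.

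Tunuguntla, S., C. F. Mela, and J. Pratt (2026), "Designing Ad Auctions with Targeting Information," arXiv:2601.09541.

Yao, A. C.-C. (2015), "An n-to-1 Bidder Reduction for Multi-Item Auctions and Its Applications," *SODA*.

---

# Web Appendix

## Web Appendix A: Proofs from Section 4

### A.1 Menus

Consider an incentive compatible and individually rational mechanism for one buyer with nonnegative additive values $z=(z_i)$. Incentive compatibility makes its payments bounded below. If their infimum is negative, raise all payments by a constant so that it becomes zero. Both constraints still hold. Then add the null option and take the closure of the set of options.

It therefore suffices to consider closed menus of pairs $(x,P)$, with $x_i\in[0,1]$ and $P\ge0$, that contain $(0,0)$. Such a menu determines choices for every $z\ge0$.

Let $u(z)$ be the buyer's utility, let $P(z)$ be the highest price among its optimal options, and let $x$ be a corresponding allocation. Then $u$ is Lipschitz, $P$ is upper semicontinuous, and

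$$u\ge0,\qquad P\ge0,\qquad u+P=x\cdot z\le Z:=\sum_iz_i .$$

Along any locally Lipschitz path $z(y)$,

$$u'=x\cdot z'\quad\text{almost everywhere}. \tag{1}$$

This holds because, for $x$ optimal at $z(y)$, the function $\tilde y\mapsto u(z(\tilde y))-x\cdot z(\tilde y)$ is minimized at $y$.

The next lemma is the standard discounting argument; see, for example, Rubinstein and Weinberg (2018).

**Lemma A1.** *Let $0\le\tilde z\le z$ be jointly distributed, and let $(x,P)$ be an optimal choice of type $z$ from a menu. For $0<\eta<1$,*

$$\mathbb E P\le\frac{\mathrm{Rev}(\tilde z)}{1-\eta}+\frac{\mathbb E[x\cdot(z-\tilde z)]}{\eta}.$$

*Proof.* Multiply all prices by $1-\eta$. Let type $\tilde z$ choose an option $\tilde x$ whose original price was $\tilde P$. Then

$$\tilde x\cdot\tilde z-(1-\eta)\tilde P\ge x\cdot\tilde z-(1-\eta)P,\qquad x\cdot z-P\ge\tilde x\cdot z-\tilde P .$$

Adding these and using $\tilde x\cdot(z-\tilde z)\ge0$ gives $P\le\tilde P+x\cdot(z-\tilde z)/\eta$. Finally, $(1-\eta)\mathbb E\tilde P\le\mathrm{Rev}(\tilde z)$. ∎

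### A.2 Proof of Proposition 1

Assume $\mathrm{Rev}^{\rm FD}_m<\infty$, and put $\kappa=(K/m)^{1/3}$.

**Choosing thresholds.** Fix a segment $t$ in the replicated market, and cap bids at a finite level. By Myerson (1981), optimal revenue equals the largest expected ironed virtual surplus. With $k$ identical units and unit demand, this is the expected sum of the $k$ largest positive ironed virtual values. For the position auction, it is the $\Delta_k$-weighted sum of these quantities.

The $k$-unit revenue is nondecreasing in the cap. Let $Y_{tk}>0$ be its limit as the cap grows. Then $Y_{tk}/k$ is nonincreasing in $k$, and

$$\sum_{t,k}\Delta_kY_{tk}\le\mathrm{Rev}^{\rm FD}_m .$$

Set $c_{tk}=(1+\kappa)Y_{tk}/k$.

Offer $k$ units to the $mA$ bidders in sequence, at arbitrary personal prices of at least $c_{tk}$. Expected revenue is at most $Y_{tk}$, so the units sell out with probability at most $1/(1+\kappa)$. Each bidder therefore finds a unit available with probability at least $\kappa/(1+\kappa)$, independently of its own value. Optimizing the prices gives

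$$\sum_a r_{at}(c_{tk})\le\frac{1+\kappa}{m\kappa}\,Y_{tk}. \tag{2}$$

**Bounding an arbitrary mechanism.** Take a feasible BIC and BIR mechanism in the original market. Let $\bar x_{atk}(v_a)$ be the interim probability that $a$ receives one of the top $k$ slots in segment $t$. Its value for the allocation is $\sum_{t,k}\Delta_kv_{at}\bar x_{atk}$, and feasibility gives $\sum_a\mathbb E\bar x_{atk}\le k$.

Because advertisers are independent, $a$'s interim rule is a single-buyer mechanism for the values $\Delta_kv_{at}$. These exceed the net values of Section 4.4 by at most $\Delta_kc_{tk}$. Apply Lemma A1 with $\eta=1/(1+\kappa)$ and sum over advertisers. Revenue is at most

$$\frac{1+\kappa}{\kappa}\,K\sum_{a,t,k}\Delta_kr_{at}(c_{tk})+(1+\kappa)\sum_{t,k}\Delta_k\,k\,c_{tk}.$$

By (2) and $K=m\kappa^3$, this is at most

$$\big[\kappa(1+\kappa)^2+(1+\kappa)^2\big]\mathrm{Rev}^{\rm FD}_m=(1+\kappa)^3\,\mathrm{Rev}^{\rm FD}_m .\qquad∎$$

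## Web Appendix B: Proof of Theorem 2

We use the following standard facts (Prékopa 1973; Borell 1974). Log-concavity is preserved by affine maps, independent sums, conditioning on convex sets of positive probability, and weak limits. A log-concave distribution on the line has a log-concave survival function.

Write $Y=(\ln v_1,\dots,\ln v_T)$.

### B.1 Localization That Preserves a Price

Fix $t$. For a distribution $\nu$ of $Y$, let $r(\nu)=\sup_y e^y\,\nu(Y_t\ge y)$.

**Lemma B1.** *Let $\mathcal K\subset\mathbb R^T$ be compact and convex, let $G$ be bounded and upper semicontinuous on $\mathcal K$, and let $B\ge0$. Suppose that $\int G\,d\nu\le B\,r(\nu)$ for every log-concave $\nu$ on $\mathcal K$ whose support lies in a line. Then the same holds for every log-concave $\nu$ on $\mathcal K$.*

*Proof.* Let $\xi$ be normal with mean $\sqrt\epsilon$ and standard deviation $\epsilon$, independent of $Y$. Define

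$$R_\nu(y)=e^y\Pr\nolimits_\nu(Y_t+\xi\ge y).$$

For log-concave $\nu$ on $\mathcal K$, this function is smooth, positive and log-concave, and it vanishes at $\pm\infty$.

Fix a log-concave $\nu_0$ on $\mathcal K$, and let $y^*$ maximize $R_{\nu_0}$. There is a continuous function $h$ with $R_\nu'(y^*)=\int h\,d\nu$ for all $\nu$. Let $\mathcal L$ be the set of log-concave $\nu$ on $\mathcal K$ with $\int h\,d\nu=0$. It is weakly compact and contains $\nu_0$.

For every $\nu\in\mathcal L$, log-concavity implies that $y^*$ maximizes $R_\nu$. Hence

$$r(\nu)\le R_\nu(y^*)/\Pr(\xi\ge0). \tag{3}$$

The functional

$$\Gamma(\nu)=\int G\,d\nu-B\,R_\nu(y^*)/\Pr(\xi\ge0)$$

is linear and upper semicontinuous. Among its maximizers on $\mathcal L$, choose $\nu$ whose mean has the largest Euclidean norm.

Suppose the support of $\nu$ has dimension at least two. Take a point $o$ in its relative interior and orthonormal vectors $e,e'$ parallel to its affine hull. Consider the half-spaces

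$$H_\vartheta=\{Y:\langle Y-o,\ e\cos\vartheta+e'\sin\vartheta\rangle\ge0\}.$$

Their boundaries have probability zero, and both sides have positive probability. The integral $\int_{H_\vartheta}h\,d\nu$ is continuous in $\vartheta$ and takes opposite values at $0$ and $\pi$. It therefore vanishes for some $\vartheta$.

Conditioning $\nu$ on the two sides gives two members of $\mathcal L$. Their mixture is $\nu$, so both maximize $\Gamma$. Their means differ, so one has a mean of larger norm than that of $\nu$. This is a contradiction.

Thus $\nu$ is supported in a line. The hypothesis and (3) give $\Gamma(\nu_0)\le\Gamma(\nu)\le0$. Conditioning on $\xi$ shows that $R_{\nu_0}(y^*)\le r(\nu_0)\,\mathbb Ee^\xi$. As $\epsilon\to0$, both $\mathbb Ee^\xi$ and $\Pr(\xi\ge0)$ tend to one, which proves the claim. ∎

### B.2 Payments Along a Line

Fix thresholds, a menu for the goods $i=(t,k)$, and $\Lambda>T$. Assume $\mathcal R<\infty$. For $\lambda\in(\alpha_{k+1},\alpha_k]$, put $c_t(\lambda)=c_{tk}$. Then $c_t$ is nondecreasing on $(0,1]$, and

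$$Z=\sum_t\int_0^1(v_t-c_t(\lambda))^+d\lambda,\qquad \mathcal R=\sum_t\int_0^1r_t(c_t(\lambda))\,d\lambda .$$

Define $W=\sum_{s,k}\Delta_kc_{sk}\mathbf 1\{v_s>c_{sk}\}$. It is lower semicontinuous, and $\mathbb EW\le\mathcal R$.

Fix $t$ and $\lambda$. The set $\mathcal H_{t\lambda}=\{v_t\ge2c_t(\lambda)\}$ is a half-space in the coordinates $Y$. On it, the ratio $N=Z/v_t$ is at least $n_0:=\lambda/2$, because $c_t$ is nondecreasing. On $\mathcal H_{t\lambda}$, define

$$\chi_{t\lambda}=\min\{1,\ \Lambda n_0/N\},\qquad \psi_{t\lambda}=\chi_{t\lambda}\,\frac{P-3W}{Z}.$$

The function $\psi_{t\lambda}$ is upper semicontinuous and at most one. We drop the subscripts while $t$ and $\lambda$ are fixed.

**Lemma B2.** *On any line segment in $\mathcal H_{t\lambda}$ parametrized by $y=Y_t$,*

$$\int\psi\,dy\le B_0:=7+2\ln\Lambda .$$

*Proof.* On the segment, $Y_s=b_sy+\text{const}$ for each $s$. Put $\zeta_i=z_i/v_t$, so that $N=\sum_i\zeta_i$, and put $\sigma=u/Z\in[0,1]$. By (1),

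$$(\sigma N)'=(u/v_t)'=x\cdot\zeta'+P/v_t .$$

With $U=\sum_i(\zeta_i')^+$, it follows that

$$\frac PZ=\sigma'+\frac1N\sum_i(\sigma-x_i)\zeta_i'\le\sigma'+\frac{2U-N'}{N}. \tag{4}$$

For $i=(s,k)$, almost everywhere,

$$\zeta_i'=\Delta_k\big[(b_s-1)v_s+c_{sk}\big]\mathbf 1\{v_s>c_{sk}\}/v_t .$$

Let $N_+$ be the sum of the $\zeta_i$ with $b_s\ge1$. Then $N_+$ is nondecreasing, $0\le N_+\le N$, and

$$U\le N_+'+W/v_t. \tag{5}$$

Let $f(n)=\min\{1/n,\ \Lambda n_0/n^2\}$. This function is decreasing, and $\chi/N=f(N)$. Let $I=\mathbf 1\{N>\Lambda n_0\}$. Since $-\chi'=I f(N)N'\le If(N)U$, integration by parts gives

$$\int\chi\sigma'\le1+\int If(N)U .$$

Multiply (4) by $\chi$, integrate, and apply (5). The terms containing $W$ total at most $3\int\chi W/Z$. Therefore

$$\int\psi\,dy\le1+2\int f(N)N_+'+\int If(N)N_+'-\int f(N)N'. \tag{6}$$

Let $F(n)=\int_{n_0}^nf$, so that $F\le1+\ln\Lambda$. Let $N_1$ and $N_2$ be the initial and final values of $N$. Since $N\ge\max\{N_+,n_0\}$ and $N_+$ is nondecreasing,

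$$\int f(N)N_+'\le\int_0^{N_2}f(\max\{n,n_0\})\,dn=1+F(N_2).$$

Similarly,

$$\int If(N)N_+'\le\int_0^\infty f(\max\{n,\Lambda n_0\})\,dn=2 .$$

The last integral in (6) equals $F(N_2)-F(N_1)$. The right side of (6) is thus at most $5+F(N_1)+F(N_2)\le B_0$. ∎

### B.3 From Lines to the Prior

Let $\nu$ be log-concave and supported on a line segment in $\mathcal H_{t\lambda}$. We claim that

$$\int\psi\,v_t\,d\nu\le(B_0+1)\,r(\nu). \tag{7}$$

If $Y_t$ is constant under $\nu$, this follows from $\psi\le1$.

Otherwise, let $g(y)$ be $e^y$ times the density of $Y_t$. Put $R(y)=e^y\nu(Y_t\ge y)$ and $r=r(\nu)=\max R$. Both $g$ and $R$ are log-concave, and $g=R-R'$. Since $\psi\le1$,

$$\int\psi g\le\int\psi\min\{g,r\}+\int(g-r)^+ .$$

The first term equals $\int_0^r\big(\int_{\{g>\tau\}}\psi\,dy\big)d\tau$. Each set $\{g>\tau\}$ is an interval, so Lemma B2 bounds this term by $B_0r$. The second term is at most $\int(-R')^+=r$, because $R$ is single-peaked. This proves (7).

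Let $\mathcal K_n=[-n,n]^T$. If $\mathcal K_n\cap\mathcal H_{t\lambda}$ has positive probability, apply Lemma B1 with $G=\psi v_t$ to the prior conditioned on that set. Multiplying by its probability gives

$$\mathbb E\big[\psi_{t\lambda}\,v_t\,\mathbf 1\{Y\in\mathcal K_n\cap\mathcal H_{t\lambda}\}\big]\le(B_0+1)\,r_t(c_t(\lambda)). \tag{8}$$

If the probability is zero, (8) is trivial.

### B.4 Summing over Segments

When $Z=0$, we have $P=W=0$. When $Z>0$, define

$$\Omega=\frac1Z\sum_t\int_0^1\chi_{t\lambda}\,v_t\,\mathbf 1\{v_t\ge2c_t(\lambda)\}\,d\lambda .$$

Since $v_t\le2(v_t-c)$ whenever $v_t\ge2c$, we have $\Omega\le2$. For a lower bound, note that

$$Z\le W+\sum_t\int_0^1v_t\mathbf 1\{v_t\ge2c_t(\lambda)\}\,d\lambda .$$

Inserting the factor $\chi_{t\lambda}$ reduces the $t$-th integral by at most

$$\int_0^\infty v_t\Big(1-\frac{\lambda\Lambda v_t}{2Z}\Big)^+d\lambda=\frac Z\Lambda .$$

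Hence $\Omega\ge1-T/\Lambda-W/Z$. Together with $P\le Z$, these bounds give

$$\Omega\,(P-3W)\ge(1-T/\Lambda)P-7W .$$

Now sum (8) over $t$ and integrate over $\lambda$. We obtain

$$(1-T/\Lambda)\,\mathbb E\big[P\,\mathbf 1\{Y\in\mathcal K_n\}\big]\le(B_0+1)\mathcal R+7\,\mathbb EW\le(15+2\ln\Lambda)\,\mathcal R .$$

Let $n\to\infty$ and take the supremum over menus. The two estimates of $K_T$ follow from $\Lambda=2T$ and $\Lambda=T\ln T$. ∎

## Web Appendix C: Proof of Theorem 3

All constants in $O(\cdot)$ are absolute. Put $L=\ln(2T)$, $g_0=\sqrt L>1$, $\bar\Phi=1-\Phi$, and $q_0=\bar\Phi(g_0)$. Then $\ln(1/q_0)=O(L)$.

The cases $\mathcal R=0$ and $\mathcal R=\infty$ are trivial. Rescale values and thresholds so that $\mathcal R=1/2$. We must show that $\mathrm{Rev}(z)=O(L)$.

### C.1 Preliminaries

For $i=(t,k)$, put $r_i=\Delta_kr_t(c_{tk})$ and regard $z_i$ as a function of the uniform quantile $q=\bar\Phi(X_t)$. By the definition of $r_t$, we have $z_i(q)\le r_i/q$.

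Raise each threshold $c_{tk}$ to $\max\{c_{tk},V_t(q_0)\}$, keeping the numbers $r_i$ fixed. This lowers $z_i$ by at most $r_i/\max\{q,q_0\}$, which has expectation $O(L)r_i$. By Lemma A1 with $\eta=1/2$, it suffices to treat the new net values. Thus we may assume that $z_i=0$ whenever $X_t\le g_0$.

Let $\mathrm{MR}_i=\frac{d}{dq}[qz_i(q)]$. On the interval where $z_i>0$, the function $qz_i(q)$ is a single-peaked function minus a linear one, and both take values in $[0,r_i]$. Therefore

$$\mathbb E|\mathrm{MR}_i|\le3r_i. \tag{9}$$

Let $h(g)$ be the normal hazard rate $\Phi'/\bar\Phi$ evaluated at $\max\{g,g_0\}$. The normal hazard rate has derivative in $(0,1)$ (Sampford 1953), and at $g>0$ it lies between $g$ and $g+1/g$. Hence $h$ is nondecreasing and 1-Lipschitz, with

$$\max\{g,g_0\}\le h(g)\le2\max\{g,g_0\}.$$

Define the convex increasing function $J$ by $J'=h$ and $J(g_0)=\ln(1/q_0)$. Then $e^J=1/\bar\Phi$ on $[g_0,\infty)$. Write $h_t=h(X_t)$ and $J_t=J(X_t)$, and set

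$$\pi_t=\sum_kr_{(t,k)}+\frac1{2T},\qquad H=\sum_t\pi_te^{J_t},\qquad w_t=\frac{\pi_te^{J_t}}H .$$

Both $\pi$ and $w$ are probability vectors. Also $\pi_t\ge e^{-L}$ and $\sum_kz_{tk}\le Hw_t$.

Let $\omega=e^J\Phi'/h$. It equals one on $[g_0,\infty)$, and for $d\ge0$,

$$\omega(g_0-d)=e^{-(h(g_0)-g_0)d-d^2/2}\le e^{-d^2/2}.$$

So $\omega$ is a distribution function with $\int g^2\,d\omega(g)=O(L)$.

Write $X_t=\langle e_t,\Theta\rangle$, where $\Theta$ is standard Gaussian and the $e_t$ are unit vectors. Put $\rho_{st}=\langle e_s,e_t\rangle$. Let $\partial_t$ denote differentiation in $\Theta$ along $e_t$, and let $\mathbb E_{t,g}$ denote expectation given $X_t=g$. For nonnegative $f$, or whenever the left side converges absolutely,

$$\mathbb E[Hw_tf/h_t]=\pi_t\int\omega(g)\,\mathbb E_{t,g}[f]\,dg. \tag{10}$$

Finally, define

$$b_{st}=\rho_{st}\frac{h_s}{h_t},\qquad [\![f]\!]=\mathbb E\Big[H\sum_{s,t}w_sw_tf_{st}\Big].$$

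### C.2 A Bound on Payments

Fix a menu and put $\sigma=u/H\in[0,1]$. For a good $i$ in segment $s=s(i)$,

$$\frac{\partial_tz_i}{h_t}=b_{st}(z_i-\mathrm{MR}_i),\qquad \frac{\partial_tH}{h_t}=H\sum_sw_sb_{st}.$$

Using (1) and $P=x\cdot z-u$, we obtain, almost everywhere and for each $t$,

$$P=\frac{H\,\partial_t\sigma}{h_t}+\sum_s(1-b_{st})\Big(\sum_kx_{sk}z_{sk}-uw_s\Big)+\sum_ix_i\,b_{s(i)t}\,\mathrm{MR}_i .$$

Both terms in the large parentheses lie in $[0,Hw_s]$, so their difference has absolute value at most $Hw_s$.

Multiply by $w_t$ and integrate along lines parallel to $e_t$, restricted to $|X_t|\le n$. On each line, integration by parts gives $\int_{-n}^n\omega\,\partial_t\sigma\,dg\le1$. The first term therefore contributes at most $\pi_t$. Bound the other terms by their absolute values, let $n\to\infty$, and sum over $t$. This gives

$$\mathbb EP\le1+[\![\,|1-b_{st}|\,]\!]+\sum_i\mathbb E\Big[|\mathrm{MR}_i|\sum_tw_t|b_{s(i)t}|\Big]. \tag{11}$$

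Moreover,

$$|1-b_{st}|\le(1-\rho_{st})+\frac{|h_s-h_t|}{h_t}\le(1-\rho_{st})+\frac{|h_s-h_t|}{\max\{h_s,h_t\}}+\frac{(h_s-h_t)^2}{h_sh_t}.$$

The middle term of (11) is thus at most $Q_1+Q_2+2Q_3$, where

$$Q_1=\Big[\!\!\Big[\frac{(h_s-h_t)^2}{h_sh_t}\Big]\!\!\Big],\qquad Q_2=[\![1-\rho_{st}]\!],\qquad Q_3=\Big[\!\!\Big[\frac{(h_s-h_t)^+}{h_s}\Big]\!\!\Big].$$

### C.3 The Marginal Revenue Term and $Q_1$

If $X_s\ge X_t$, then $h'\le1$ gives

$$h_s(h_s-h_t)\le h_s^2-h_t^2\le2(J_s-J_t)\le2\big(L+\ln(1/w_t)\big).$$

The indices with $\ln(1/w_t)>\ln T+y$ have total weight at most $e^{-y}$. Hence $\sum_tw_t\ln^2(1/w_t)=O(L^2)$, and for every $s$,

$$\sum_tw_t\big((h_s-h_t)^+\big)^2=O(L^2/h_s^2). \tag{12}$$

By Cauchy–Schwarz and $h\ge g_0$,

$$\sum_tw_t|b_{st}|\le1+\frac1{g_0}\sum_tw_t(h_s-h_t)^+\le1+O(L/g_0^2)=O(1).$$

With (9), this shows that the last term of (11) is $O(1)$.

The left side of (12) vanishes unless $X_s>g_0$. By symmetry in $s$ and $t$, together with (10) and (12),

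$$Q_1\le\frac{O(L^2)}{g_0}\sum_s\pi_s\int_{g_0}^\infty\frac{dg}{g^2}=O(L).$$

### C.4 The Term $Q_2$

We first check absolute convergence. Pairs with $\rho_{st}=1$ contribute zero to every expression in this step. For other pairs, $Hw_sw_t\le e^{J((X_s+X_t)/2)}$. The variable $(X_s+X_t)/2$ has variance below one, so this bound has a finite moment of some order above one. All other factors grow at most polynomially in $\Theta$.

Let $D_t=\ln(1/w_t)\ge0$. Then $\partial_tD_t/h_t=\sum_sw_s(b_{st}-1)$. Apply (10) and integrate by parts along each line parallel to $e_t$. The boundary term at $+\infty$ is nonpositive. The term at $-\infty$ vanishes because $D_t$ grows at most quadratically. Therefore

$$[\![1-b_{st}]\!]\le\sum_t\pi_t\int\mathbb E_{t,g}[D_t]\,d\omega(g).$$

Given $X_t=g$, we have $\max_sX_s\le|g|+M$, where $M=\max_s|X_s-\rho_{st}g|$. This is a maximum of $T$ absolute centered normals of variance at most one, so $\mathbb E_{t,g}M^2=O(L)$. Also,

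$$D_t\le L+J(\max_sX_s)-J(g)=O(L+g^2+M^2).$$

It follows that $[\![1-b_{st}]\!]\le O(L)$.

Exchanging $s$ and $t$ and averaging gives

$$[\![b_{st}-\rho_{st}]\!]=\frac12\Big[\!\!\Big[\rho_{st}\frac{(h_s-h_t)^2}{h_sh_t}\Big]\!\!\Big]\le\frac{Q_1}2 .$$

Adding the two bounds yields $Q_2=O(L)$.

### C.5 The Term $Q_3$

By (10),

$$Q_3=\sum_s\pi_s\int_{g_0}^\infty\mathbb E_{s,g}\Big[\sum_tw_t(h_s-h_t)^+\Big]dg .$$

Fix $s$ and $g\ge g_0$. Put $d_t=\|e_t-e_s\|$, so that $d_t^2=2(1-\rho_{st})$. Given $X_s=g$,

$$X_s-X_t=gd_t^2/2+\xi_t,$$

where $\xi_t$ is centered normal with variance at most $d_t^2$. Since $h$ is nondecreasing and 1-Lipschitz,

$$(h_s-h_t)^+\le9gd_t^2+\xi_t\mathbf 1\{\xi_t>8gd_t^2\}.$$

The first term contributes at most $18Q_2$, because $g\le h_s$.

For the second term, we may assume $d_t>0$. We order segments by distance from $s$, as in Fakcharoenphol, Rao, and Talwar (2004). Let $\Pi_t=\sum_{j:\,d_j\le d_t}\pi_j$. On the event $\xi_t>8gd_t^2$, we have $J_t\le J_s$. Convexity of $y\mapsto1/y$ then gives

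$$w_t\le\frac{\pi_te^{J_s}}{\sum_{j:\,d_j\le d_t}\pi_je^{J_j}}\le\frac{\pi_t}{\Pi_t}\sum_{j:\,d_j\le d_t}\frac{\pi_j}{\Pi_t}\,e^{J_s-J_j}.$$

Convexity of $J$ gives $J_s-J_j\le h_s(gd_j^2/2+\xi_j)$. Since $h_s\le2g$, the conditional norms satisfy

$$\|e^{J_s-J_j}\|_2\le e^{5g^2d_t^2}\qquad\text{whenever }d_j\le d_t .$$

The normal tail bound gives

$$\big\|\xi_t\mathbf 1\{\xi_t>8gd_t^2\}\big\|_2\le\|\xi_t\|_4\,\Pr(\xi_t>8gd_t^2)^{1/4}\le2d_t\,e^{-8g^2d_t^2}.$$

By Cauchy–Schwarz,

$$\int_{g_0}^\infty\mathbb E_{s,g}\big[w_t\,\xi_t\mathbf 1\{\xi_t>8gd_t^2\}\big]dg\le\frac{\pi_t}{\Pi_t}\int_0^\infty2d_te^{-3g^2d_t^2}dg\le\frac{2\pi_t}{\Pi_t}.$$

Listing the segments by increasing $d_t$, with $s$ first, shows that

$$\sum_{t\ne s}\frac{\pi_t}{\Pi_t}\le\int_{\pi_s}^1\frac{dy}{y}\le L .$$

Thus $Q_3\le18Q_2+2L=O(L)$. Substituting the three estimates into (11) gives $\mathbb EP=O(L)$. ∎

## Web Appendix D: Proofs of the Lower Bounds

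In this appendix, valuations are per impression and are not weighted by $p_t$.

### D.1 Proof of Proposition 5

Each log-valuation is exponential and each revenue curve is constant, so the priors lie in both families. For $y\ge1$,

$$\mathbb E\min\{v,y\}=1+\ln y,\qquad\mathbb E\min\{v,y\}^2\le2y .$$

**Part 1.** Every posted price earns at most one. After full disclosure, each advertiser therefore pays at most one in expectation, and $\mathrm{Rev}^{\rm FD}_m\le m$.

The variable $T^{-1}\sum_t\min\{v_t,T\}$ has mean $1+\ln T$ and variance at most 2. By Chebyshev's inequality, the undisclosed impression sells at price $\ln T-\sqrt{\ln T}$ with probability $1-o(1)$.

**Part 2.** Let $A=\lceil4\ln T\rceil$, with $T$ large. In a second-price auction for segment $t$, all competing values are at most $2A$ with probability at least $1/2$. An advertiser's interim surplus from these auctions is therefore at least $\Sigma/2$, where

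$$\Sigma=T^{-1}\sum_t\min\{(v_t-2A)^+,\,T\}.$$

The variable $\Sigma$ has mean at least $\ln(T/2A)$ and variance at most 2.

Set a fee of $\frac12(\ln(T/2A)-2)$ and collect all valuation vectors before disclosure. An advertiser whose reported interim surplus covers the fee pays it and receives its second-price outcome, computed against all other reports. Any other advertiser receives nothing and pays nothing. This mechanism is feasible, BIC and BIR. Each advertiser pays the fee with probability at least $1/2$, so

$$\mathrm{Rev}^{\rm OPT}\ge\tfrac A4\big(\ln(T/2A)-2\big).$$

Now consider any public signal with posterior $\pi$, and let $\bar v=\sum_t\pi_tv_t$. For $y\ge A$, the sum $\sum_t\min\{\pi_tv_t,y\}$ has mean at most $1+\ln y+\ln T\le y/2$ and variance at most $2y$. It reaches $y$ whenever $\bar v$ does. Hence $\Pr(\bar v\ge y)\le8/y$.

A posted price that sells with probability $q$ therefore earns at most $Aq+8$. Each advertiser's interim rule earns no more than the mixture of posted prices with the same allocation, and the sale probabilities sum to at most one. Thus $\mathrm{Rev}^{\rm SB}\le9A$, and the ratio is $\Omega(\log T)$. ∎

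### D.2 Proof of Theorem 6

Write $\Pr(\theta=M_i)=c/M_i$. Since $M_1=4$, we have $c\le4$.

**Scalar-bid mechanisms.** After any signal, the advertiser's expected value is at most $\theta\mu$. Each power of two equals $M_iM_j$ for at most two ordered pairs $(i,j)$. Therefore $\Pr(\theta\mu\ge y)\le4c^2/y$, and $\mathrm{Rev}^{\rm SB}\le4c^2\le64$.

**The allocations.** Fix $n$. For $1\le j\le n$, put $\delta_j=2^{-j}/M_j$, and let $G_j$ be the set of multiples of $\delta_j$ in $[0,1)$. These grids are nested.

Call $s\in G_j$ *admissible at level $j$* if it lies in none of the intervals $[s',s'+2^{-i}/M_j)$ with $i<j$ and $s'\in G_i$. Level $i$ excludes a fraction $M_i/M_j$ of $G_j$, and $\sum_{i<j}M_i/M_j\le1/3$. So at least $2/(3\delta_j)$ points are admissible at level $j$.

For each such point, create an option with allocation probabilities $x=(2^{-j},s)$. Different options have different second coordinates.

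Let $x'$ be the null option or an option $(2^{-i},s')$ with $s'<s$. We claim that

$$(1,M_j)\cdot(x-x')\ge2^{-j-1}. \tag{13}$$

- If $x'$ is null or $i>j$, the first coordinate alone gives this bound.
- If $i=j$, the left side is at least $M_j\delta_j=2^{-j}$.
- If $i<j$, admissibility gives $M_j(s-s')\ge2^{-i}$, so the left side is at least $2^{-j}$.

**The prices.** List the options by increasing second coordinate, and let $j(l)$ be the level of option $l$. Choose support points $\theta_1<\theta_2<\cdots$ growing fast enough that the prices

$$P_l=\theta_l\,2^{-j(l)-3}$$

are increasing.

Consider the type $(\theta,\mu)=(\theta_l,M_{j(l)})$. Each segment has probability $1/2$. By (13), this type values option $l$ above every earlier option and the null option by at least $\theta_l2^{-j(l)-2}>P_l$. It therefore buys option $l$ or a later one, and pays at least $P_l$.

These types are distinct, and type $l$ has probability $c^2/(\theta_lM_{j(l)})$. It contributes at least $c^2\delta_{j(l)}/8$ to expected revenue. Each level thus contributes at least $c^2/12$, and the menu earns at least $c^2n/12$. Since $n$ is arbitrary, $\mathrm{Rev}^{\rm OPT}=\infty$. ∎
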